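# Fitting the Multinomial Probit Model Is NP-Hard, Even When the Model Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of fitting the multinomial probit, or correlated Thurstone, model, in which $m$ items are ranked by Gaussian utilities with unknown mean and covariance. The data are drawn from the model, and any parameters that reproduce their distribution are acceptable. We prove that, unless NP = RP, for every $c>0$ no polynomial time algorithm can: (i) come within total variation $0.99$ of the ranking distribution, even when the covariance has condition number $\kappa\le m^c$; (ii) match the choice probabilities of all menus of two or three items to within $m^{-c}$; or (iii) approach the likelihood of the true parameters on such menus. Polynomially many samples suffice for each task. We also give an algorithm that fits the ranking distribution to accuracy $\epsilon$ in time $(m/\epsilon)^{O(\kappa)}$, for arbitrary means. Under the randomized exponential time hypothesis, the exponent has to grow as a power of $\kappa$.

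## 1 Introduction

In this paper we show that no efficient algorithm can fit every multinomial probit model, unless NP = RP. In this model, which goes back to Thurstone (1927), each respondent draws utilities $U\sim N_m(\mu,\Sigma)$ and ranks the $m$ items accordingly. A *proper learner* sees independent responses and returns parameters $(\widehat\mu,\widehat\Sigma)$ that generate nearly the same responses.

With independent, identically distributed noise, the problem is well understood. The log-likelihood of paired comparisons is concave in $\mu$ (Shah et al., 2016). For the logit model, Chierichetti et al. (2026) fit all menus with $O(m\log m)$ queries and no assumption on the weights. The main reason to prefer the probit model, however, is that an unknown $\Sigma$ captures similarity between items (Hausman and Wise, 1978).

The available estimators for unknown $\Sigma$ each leave a gap: (i) Simulation methods (McFadden, 1989) avoid high dimensional integrals, but still optimize a nonconvex objective. (ii) Limited information methods (Maydeu-Olivares, 1999) estimate latent correlations between comparisons, and then need a nonlinear fit to obtain $(\mu,\Sigma)$. (iii) Cherapanamjeri et al. (2026), the closest earlier work, prove identifiability from three-way choices and give a polynomial time estimator. Its guarantee depends on a lower bound for the probability of every ordering of three items. That probability is tiny as soon as one item is many standard deviations better than another. To our knowledge, it has been open whether the model can be fitted efficiently without such a condition.

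We answer this question negatively. Concordance probabilities reveal correlations between utility differences, but they do not change when a difference is rescaled. A proper learner must find scales that make all the differences consistent with one utility vector. We build models in which finding them requires solving an NP-complete problem, although the rankings can be simulated without knowing a solution.

Hardness of proper learning was introduced by Pitt and Valiant (1988), and hardness of maximum likelihood is known for other families, such as determinantal point processes (Grigorescu et al., 2022). Our result differs from worst case likelihood hardness in three ways: (i) the data are sampled from the model; (ii) every estimator that outputs probit parameters is covered; (iii) even a very poor approximation is hard. Two devices in the proof have precedents. Encoding a bit by the orientation of a segment on a line is due to Saxe (1979). Removing correlations by conditioning on a few variables is the correlation rounding of Barak et al. (2011) and Raghavendra and Tan (2012).

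Section 2 fixes the setting, and Section 3 describes the hard models and the algorithms. Section 4 states the results. The remaining proofs are in the appendices.

## 2 Background

We write $\Phi$ for the standard normal distribution function. The bivariate normal distribution function and density, with unit variances and correlation $r$, are $\Phi_2(t,t';r)$ and $\phi_2(t,t';r)$. The Euclidean, operator and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$. Total variation distance is TV, and $\kappa(\Sigma)$ is the ratio of the extreme eigenvalues of $\Sigma$.

### 2.1 The Probit Model

**Definition 2.1.** Let $U\sim N_m(\mu,\Sigma)$ with $\Sigma\succeq0$. We denote by $P_{\mu,\Sigma}$ the law of the ranking by decreasing utility, with ties broken by index. For a ranking law $P$ and a menu $S$, $P(i\mid S)$ is the probability that $i$ is ranked first in $S$.

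**Definition 2.2.** A proper learner is a randomized algorithm that receives independent rankings from $P_{\mu,\Sigma}$ and outputs a rational vector $\widehat\mu$ and a rational matrix $\widehat\Sigma\succeq0$. We write $\widehat P=P_{\widehat\mu,\widehat\Sigma}$.

The output may have any rank and condition number. A fresh ranking answers a query about any menu, so our lower bounds also cover adaptive choice queries.

### 2.2 Comparisons and Latent Correlations

A *comparison* $e=(i,j)$ has difference $D_e=U_i-U_j$ and outcome $I_e=\mathbf 1\{i\text{ is ranked above }j\}$. Write $U=\mu+Wz$ with $z$ standard normal. If $D_e$ is not constant, then
$$D_e=s_e\,(t_e+\langle u_e,z\rangle),\qquad s_e>0,\quad\|u_e\|=1. \tag{2.1}$$
We call $s_e$, $t_e$ and $u_e$ its scale, threshold and direction. They satisfy
$$\mathbb P(I_e=1)=\Phi(t_e),\qquad \mathbb P(I_e=I_f=1)=\Phi_2(t_e,t_f;\langle u_e,u_f\rangle). \tag{2.2}$$

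## 3 Methods

We first construct the hard models. We then give the three procedures used in the reduction, followed by a proper learner.

### 3.1 Models

#### 3.1.1 Sign Systems and Squares

A *sign system* has unknowns $\sigma\in\{\pm1\}^N$ and at most $N$ constraints. Each constraint is a *negation* $\sigma_x=-\sigma_y$ with $x\neq y$, or a *balance* $\sigma_{4j+1}+\sigma_{4j+4}=\sigma_{4j+2}+\sigma_{4j+3}$.

**Lemma 3.1.** Deciding whether a sign system has a solution is NP-complete.

*Proof.* We reduce from not-all-equal 3-SAT, which is NP-complete (Schaefer, 1978). Give each literal an unknown, and join opposite literals by a negation. Give each clause $(\lambda_1,\lambda_2,\lambda_3)$ a fresh quadruple with a balance. Three negations enforce $\sigma_{4j+1}=\lambda_1$, $\sigma_{4j+2}=-\lambda_2$ and $\sigma_{4j+3}=-\lambda_3$. The balance becomes $\lambda_1+\lambda_2+\lambda_3+\sigma_{4j+4}=0$, which is solvable exactly when the literals are not all equal. The resulting $N$ is linear in the size of the formula. □

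Throughout the reduction $N$ is sufficiently large, and $m$ is bounded by a fixed polynomial in $N$. Set
$$\beta=N^{-3},\qquad\alpha=N^{-6},\qquad\delta=N^{-13}.$$
Fix a solution $\sigma$ and independent standard normal variables $z_1,z_2,z_3$. We use the following $J=4N+5$ *forms*:
$$A_k=\tfrac kN+z_1\quad(-N\le k\le2N),\qquad X_x=\tfrac xN+z_1+\sigma_x\alpha z_2\quad(1\le x\le N),$$
$$F_\pm=z_1\pm\beta z_2,\qquad H_\pm=z_1\pm z_3.$$
Every form $L$ other than $H_\pm$ equals $k/N+z_1+\theta_Lz_2$. We call the integer $k$ its *level* and $\theta_L$ its *tilt*.

Each unknown and each constraint gives a quadruple of forms and a number $\gamma$:

| Source | $L_1$ | $L_2$ | $L_3$ | $L_4$ | $\gamma$ |
|---|---|---|---|---|---|
| unknown $x$ | $X_x$ | $A_{-x}$ | $F_+$ | $F_-$ | $\sigma_x\alpha/(2\beta)$ |
| negation | $X_x$ | $X_y$ | $A_{x+y}$ | $A_0$ | $0$ |
| balance | $X_{4j+1}$ | $X_{4j+4}$ | $X_{4j+2}$ | $X_{4j+3}$ | $0$ |

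Because $\sigma$ is a solution, every row satisfies
$$L_1+L_2=(1+\gamma)L_3+(1-\gamma)L_4. \tag{3.1}$$
Moreover, the levels of $L_1,L_2$ differ from those of $L_3,L_4$.

For each quadruple we create a *square* of four new items $a,b,a',b'$. Every item $i$ has its own independent standard normal variable $\xi_i$, and
$$\begin{aligned}U_a&=L_1+(1+\gamma)\delta\xi_a,&U_{a'}&=(1-\gamma)\delta\xi_{a'},\\U_b&=(1-\gamma)(L_4+\delta\xi_b),&U_{b'}&=L_1-(1+\gamma)(L_3-\delta\xi_{b'}).\end{aligned}$$
The *sides* $(a,a'),(b,b'),(a,b'),(b,a')$ carry the forms $L_1,L_2,L_3,L_4$, in this order. By (3.1), a side $e$ carrying $L$ has outcome
$$I_e=\mathbf 1\{L+\delta\omega_e\eta_e>0\}\quad\text{almost surely}. \tag{3.2}$$
Here $\eta_e$ is a standard normal combination of the $\xi$ variables of its two items. We have $\omega_e^2=2(1+\gamma^2)$ for the first two sides and $\omega_e^2=2$ for the last two. In particular, $\omega_e$ does not depend on $\sigma$. The comparisons $(a,b)$ and $(b',a')$ are the *diagonals*.

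#### 3.1.2 The Ranking Model

A *block* consists of all the squares and, for each form $L$, two more items with utilities $L+\delta\xi_i$ and $\delta\xi_j$. Their comparison is the *anchor* of $L$. It satisfies (3.2) with $\omega_e^2=2$. A block has at most $17N$ items.

The ranking model consists of $K$ independent blocks. Call each square and each anchor pair a *cluster*. Number all clusters consecutively, block by block, and add $30Ng$ to the utilities in cluster $g$. The rankings within the blocks are independent, with a common law that we denote by $P_\sigma$.

The covariance matrix is block diagonal, and each block has trace $O(N)$. Hence
$$\tfrac14N^{-26}I\preceq\Sigma\preceq O(N)I,\qquad\|\mu\|_\infty=O(Nm). \tag{3.3}$$

#### 3.1.3 The Choice Model

A menu of three items can only relate comparisons that share an item, so here we need different anchors. Take one copy of the squares, an item $o$, and any number of padding items. Each of these additional items is a cluster of its own, with utility $\delta\xi_i$. Add the cluster offsets as before.

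List the forms as $L^{(1)},\dots,L^{(J)}$, put $B=4^{N^2}$, and add items $p_1,\dots,p_J$ with
$$U_{p_j}=B^jL^{(j)}+\delta\xi_{p_j}.$$
The anchor of $L^{(j)}$ is $(p_j,o)$. The covariance is positive definite, and all parameters are rational with polynomial bit length.

### 3.2 Algorithms

#### 3.2.1 Simulation

The simulator knows the sign system but no solution. It treats blocks independently.

1. Draw $z_1,z_2,z_3$, and evaluate all forms as if every $\sigma_x$ were $+1$.
2. Decide each side, and each anchor of the ranking model, by (3.2) with independent standard normal $\eta_e$.
3. In each square, put $a$ above $b$ exactly when $L_1$ has a higher level than $L_4$. Put $b'$ above $a'$ exactly when $L_1$ has a higher level than $L_3$. Order different clusters by their offsets.
4. In the choice model, let the sign of $L^{(j)}$ decide all comparisons of $p_j$ with items other than $p_j,\dots,p_J$.
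5. Output the resulting ranking, or a fixed ranking if the outcomes are not transitive.

#### 3.2.2 Decoding

The decoder receives a covariance matrix on one block, or on the items of the choice model. It sets $\widehat\sigma_x=+1$ if the anchor differences of $X_x$ and $X_1$ have correlation at least $1-\alpha^2$, and $\widehat\sigma_x=-1$ otherwise. After squaring, this is an exact rational computation.

#### 3.2.3 Conditioning

This procedure receives a covariance matrix on $K$ blocks. Let $q$ be the number of pairs of items that share a block. Take one comparison for each pair, and discard those with constant difference. Starting from $\mathcal C=\emptyset$, define
$$\Gamma_{ef}=\frac{\operatorname{Cov}(D_e,D_f\mid D_g,\ g\in\mathcal C)}{s_es_f}.$$
While some $e$ has $\sum_f\Gamma_{ef}^2\ge\sqrt q$, add it to $\mathcal C$. Output $\Sigma'=\operatorname{Cov}(U\mid D_g,\ g\in\mathcal C)$. The numbers $\Gamma_{ef}^2$ and the matrix $\Sigma'$ come from rational Schur complements, so the procedure takes polynomial time.

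#### 3.2.4 A Proper Learner

The inputs are $\epsilon\in(0,1/2]$ and a bound $\kappa\ge\kappa(\Sigma)$. Put
$$M=\tbinom m2,\qquad T=\big\lceil\sqrt{2\log(M/\epsilon)}\,\big\rceil,\qquad\zeta=\Big(\frac{\epsilon}{6M}\Big)^2.$$

1. Estimate the probabilities in (2.2) by frequencies $\widehat p_e,\widehat p_{ef}$, and set $\widehat t_e=\Phi^{-1}(\widehat p_e)$. Call $e=(i,j)$, $i<j$, *active* if $|\widehat t_e|\le T+2$.
2. For active $e\ne f$, let $\widehat r_{ef}\in[-1,1]$ minimize $|\Phi_2(\widehat t_e,\widehat t_f;r)-\widehat p_{ef}|$. Put $\widehat r_{ee}=1$.
3. Let $\widehat R$ be a positive semidefinite matrix nearest to $(\widehat r_{ef})$ in $\|\cdot\|_{\max}$. Let $\widehat u_e$ be the columns of $\widehat R^{1/2}$, padded with zeros to lie in $\mathbb R^{M+m}$.
4. Find $\widehat w_i\in\mathbb R^{M+m}$, $\widehat\mu_i\in\mathbb R$ and $\widehat s_e\ge1$ satisfying the convex constraints
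$$\begin{aligned}\|\widehat w_i-\widehat w_j-\widehat s_e\widehat u_e\|+|\widehat\mu_i-\widehat\mu_j-\widehat s_e\widehat t_e|&\le3\zeta\widehat s_e&&(e\text{ active}),\\1+T\|\widehat w_i-\widehat w_j\|&\le\operatorname{sign}(\widehat t_e)(\widehat\mu_i-\widehat\mu_j)&&(e\text{ inactive}).\end{aligned} \tag{3.4}$$
5. Output $\widehat\mu$ and $\widehat\Sigma_{ij}=\langle\widehat w_i,\widehat w_j\rangle$.

Steps 1 and 2 compute the classical thresholds and tetrachoric correlations (see Maydeu-Olivares, 1999). The projection in Step 3, which at most doubles the entrywise error, is taken from Han and Liu (2014).

## 4 Theoretical Properties

### 4.1 Simulation, Decoding and Conditioning

The first lemma says that the data carry almost no information about the solution.

**Lemma 4.1.** For every solution $\sigma$ and each of the two models, the output of the simulator is within total variation $m2^{-N^2/2}$ of the model's ranking.

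*Proof.* A typical ranking depends on the tilts of at most one level, and the symmetry of $z_2$ absorbs a single sign. See Section B.1. □

Nevertheless, any parameters that fit the data accurately contain a solution.

**Lemma 4.2.** Let $Q=P_{\mu',\Sigma'}$ satisfy one of the following conditions:

(i) $Q$ is defined on one block and $\mathrm{TV}(Q,P_\sigma)\le\delta$.

(ii) $Q$ is defined on the items of the choice model $P$, and $|Q(i\mid S)-P(i\mid S)|\le\delta$ whenever $i\in S$ and $|S|\le3$.

Then the decoder, applied to $\Sigma'$, returns a solution of the sign system.

*Proof.* The square of each unknown forces its fitted tilt onto a common line. The other squares then force the constraints. See Section B.2. □

The last lemma turns a poor fit of many blocks into an accurate fit of one.

**Lemma 4.3.** Let $K\ge N^{300}$. Suppose that, under $P_{\widehat\mu,\widehat\Sigma}$, the joint law $Q$ of the rankings within blocks satisfies $\mathrm{TV}(Q,P_\sigma^{\otimes K})\le0.99$. Let $\Sigma'$ be obtained from $\widehat\Sigma$ by conditioning. Then there are a vector $\mu'$ and a block whose ranking under $P_{\mu',\Sigma'}$ is within total variation $\delta$ of $P_\sigma$.

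*Proof.* Conditioning makes the blocks nearly pairwise independent on average. If every block were inaccurate, a small family of tests would separate $Q$ from $P_\sigma^{\otimes K}$. See Section B.3. □

### 4.2 Hardness of Fitting

**Theorem 4.4.** Fix $c>0$. Suppose that a proper learner runs in time polynomial in $m$ and, whenever $m^{-c}I\preceq\Sigma\preceq m^cI$ and $\|\mu\|_\infty\le m^2$, achieves
$$\mathrm{TV}(\widehat P,P_{\mu,\Sigma})\le0.99$$
with probability at least $1/2$. Then NP = RP.

*Proof.* Given a sign system, take $K=N^C$ with $C=\max\{300,\lceil27/c\rceil\}$. Run the learner on simulated rankings, stopping it at its time bound. Apply conditioning to its output, and decode every block of $\Sigma'$. Accept if one of the $K$ candidates solves the system. An unsolvable system is never accepted.

Suppose that $\sigma$ is a solution. By (3.3), its ranking model satisfies the assumptions of the learner. By Lemma 4.1, the whole simulated sample is within total variation $o(1)$ of a true sample. The learner therefore succeeds with probability at least $1/2-o(1)$. On that event Lemmas 4.3 and 4.2(i) show that some candidate is a solution. The vector $\mu'$ need not be found, since the decoder reads only $\Sigma'$. Lemma 3.1 now gives NP $\subseteq$ RP. □

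The next theorem asks the learner for much less than the ranking distribution, while still giving it complete rankings.

**Theorem 4.5.** Fix $c>0$. Suppose that a proper learner runs in time polynomial in $m$ and in the bit length of the true parameters. Suppose that, for all rational $\mu$ and $\Sigma\succ0$, it achieves
$$\max_{|S|\le3}\ \max_{i\in S}\ |\widehat P(i\mid S)-P_{\mu,\Sigma}(i\mid S)|\le m^{-c}$$
with probability at least $1/2$. Then NP = RP.

*Proof.* Pad the choice model so that $m\ge N^{13/c}$, which gives $m^{-c}\le\delta$. Run the learner on simulated rankings, decode $\widehat\Sigma$, and check the candidate. If the system is solvable, Lemmas 4.1 and 4.2(ii) give a solution with probability at least $1/2-o(1)$. □

On menus of size at most three, each factor of the likelihood is a univariate or bivariate normal probability. Thus the difficulty of probit maximum likelihood persists when no high dimensional integral is involved.

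**Corollary 4.1.** Fix $c\in(0,1)$. Let each menu of size two or three be shown to $n$ independent respondents from $P_{\mu,\Sigma}$, and let $\ell$ be the log-likelihood of all their choices. Unless NP = RP, no algorithm running in time $\mathrm{poly}(m,n)$ finds, for all $\mu$ and $\Sigma\succ0$ and with probability at least $2/3$, parameters with
$$\ell(\widehat\mu,\widehat\Sigma)\ge\ell(\mu,\Sigma)-n^{1-c}.$$

*Proof.* Let $E_S$, $P_S$ and $\widehat P_S$ be the empirical, true and fitted choice laws on $S$. We have $\mathbb E\,\mathrm{KL}(E_S\|P_S)\le\mathbb E\chi^2(E_S\|P_S)\le2/n$, and there are at most $m^3/6$ menus. So $\sum_S\mathrm{KL}(E_S\|P_S)\le4m^3/n$ with probability at least $0.9$. The likelihood inequality then gives
$$\sum_S\mathrm{KL}(E_S\|\widehat P_S)\le4m^3/n+n^{-c}.$$
For $n=m^{\lceil8/c\rceil}$ and large $m$, Pinsker's inequality yields $\mathrm{TV}(P_S,\widehat P_S)\le1/m$ for every $S$. Theorem 4.5 applies. □

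**Remark 4.6.** The obstacle in these results is computational. For small menus, polynomially many observations estimate all the probabilities involved. For rankings, suppose that two probit models agree to within $\Delta$ on all probabilities in (2.2), with infinite thresholds representing constant outcomes. Replacing the thresholds of one by those of the other changes the law of all $M=\binom m2$ outcomes by at most $M\Delta$. It changes each pair probability by at most $2\Delta$. Lemma A.2 then bounds the distance between the ranking laws by $3M^2\Delta$. For $\Sigma\succ0$, an exhaustive search for rational parameters matching the empirical frequencies is therefore a proper learner with polynomial sample size.

### 4.3 Discussion on the Condition Number

Theorem 4.4 allows the condition number to be an arbitrarily small power of $m$. The following result shows that bounded condition numbers are tractable, however rare some orderings may be.

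**Theorem 4.7.** For every $\mu$ and every $\Sigma$ with $\kappa(\Sigma)\le\kappa$, the learner of Section 3.2.4 achieves $\mathrm{TV}(\widehat P,P_{\mu,\Sigma})\le\epsilon$ with probability at least $0.9$, using $(m/\epsilon)^{O(\kappa)}$ rankings and time.

*Proof.* With this many rankings the directions of all active comparisons can be estimated. Given the directions, finding the scales is a convex problem. See Section B.4. □

The randomized exponential time hypothesis states that, for some $a>0$, no bounded error algorithm solves 3-SAT on $v$ variables in time $O(2^{av})$.

**Corollary 4.2.** Under this hypothesis, no proper learner that is given a bound $\kappa\ge\kappa(\Sigma)$ achieves total variation $0.99$, with probability at least $1/2$, in time $m^{O(\kappa^{1/30})}$.

*Proof.* By the sparsification lemma (Impagliazzo et al., 2001), the hypothesis also excludes time subexponential in the number of clauses. The standard reduction to not-all-equal 3-SAT and the reduction of Lemma 3.1 have linear size. Hence sign systems cannot be solved in time $2^{o(N)}$.

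Take $K=N^{300}$ and $\kappa=N^{28}$, as (3.3) permits. The assumed learner uses $2^{o(N)}$ time and samples, so the total simulation error is still $o(1)$. The reduction of Theorem 4.4 would then solve sign systems in time $2^{o(N)}$. □

## 5 Conclusion

We have shown that: (i) fitting the multinomial probit model is NP-hard under randomized reductions, even for data drawn from the model; (ii) the hardness covers ranking distributions at distance $0.99$, choices from at most three items, and the likelihood; (iii) ranking distributions can be fitted in time $(m/\epsilon)^{O(\kappa)}$, and a power of $\kappa$ in the exponent is necessary under the randomized exponential time hypothesis.

The lower bounds concern learners that output probit parameters. The instances in Theorem 4.5 have exponentially large condition numbers, and we do not settle the complexity of fitting choice probabilities to constant accuracy.

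## A Supporting Inequalities

We use the identity of Plackett (1954): the centered normal density $\phi_R$ with positive definite correlation matrix $R$ satisfies $\partial\phi_R/\partial R_{ef}=\partial^2\phi_R/\partial x_e\partial x_f$ for $e\neq f$. In particular,
$$\frac{\partial}{\partial r}\Phi_2(t,t';r)=\phi_2(t,t';r)=\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{t^2-2rtt'+t'^2}{2(1-r^2)}\Big). \tag{A.1}$$

**Lemma A.1.** Let $r,\rho\in[-1,1]$ and $d=|\Phi_2(t,t';r)-\Phi_2(t,t';\rho)|$.

(i) We have $d\le\frac12|r-\rho|^{1/2}$.

(ii) Suppose that $|t|,|t'|\le2$, that $\rho\ge0$, and that $\rho\le3/4$ or $t=t'$. Then $|r-\rho|\le Cd$ for an absolute constant $C$.

*Proof.* The derivative (A.1) is at most $(2\pi)^{-1}(1-|r|)^{-1/2}$. The integral of this bound over an interval of length $l$ is at most $\sqrt{2l}/\pi$, which proves (i).

Under the conditions of (ii), the derivative is at least an absolute constant $c_0>0$ within distance $1/8$ of $\rho$. For $t=t'$ this holds because the exponent equals $-t^2/(1+r)$. By monotonicity, $d\ge c_0\min\{|r-\rho|,1/8\}\ge c_0|r-\rho|/16$. □

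The next lemma is a form of the normal comparison inequality; see Piterbarg (1996).

**Lemma A.2.** Fix thresholds $(t_e)$. For a correlation matrix $R$, let $\Lambda_R$ be the law of $(\mathbf 1\{G_e\le t_e\})_e$ with $G\sim N(0,R)$. Then
$$\mathrm{TV}(\Lambda_R,\Lambda_{R'})\le2\sum_{e<f}|\Phi_2(t_e,t_f;R_{ef})-\Phi_2(t_e,t_f;R'_{ef})|.$$

*Proof.* Coordinates with infinite thresholds can be dropped. By continuity we may assume that $R$ and $R'$ are positive definite. Fix an event $\mathcal A$. When the other coordinates are held fixed, its indicator is constant on each quadrant of the $(x_e,x_f)$ plane with corner $(t_e,t_f)$.

The integral of $\partial^2\phi_R/\partial x_e\partial x_f$ over a quadrant is the value of $\phi_R$ at the corner, with a plus sign for two quadrants and a minus sign for the others. Integrating out the remaining coordinates gives
$$|\partial\Lambda_R(\mathcal A)/\partial R_{ef}|\le2\phi_2(t_e,t_f;R_{ef}).$$
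Now integrate along the segment from $R$ to $R'$ and use (A.1). □

## B Main Proofs

### B.1 Proof of Lemma 4.1

Let $\mathcal E$ be the event that all the underlying independent standard normal variables are at most $N$ in absolute value. In the choice model, require also that $|L^{(j)}|\ge B^{-1/2}$ for all $j$. Each form has variance at least one. Thus $\mathbb P(\mathcal E^c)=O(me^{-N^2/2})$, for both the model and the simulator.

On $\mathcal E$, the model obeys Steps 3 and 4 of the simulator:

- Each utility in a cluster is within $10N$ of its offset, so the offsets order the clusters.
- Let $k_i$ be the level of $L_i$ in a square. Since $|\gamma|,\alpha,\beta\le N^{-3}$,
$$U_a-U_b=\frac{k_1-k_4}N+O(N^{-2}),\qquad U_{b'}-U_{a'}=\frac{k_1-k_3}N+O(N^{-2}).$$
Both numerators are nonzero integers, so they decide the diagonals.
- We have $|B^jL^{(j)}|\ge B^{j-1/2}$. The term $\delta\xi_{p_j}$ and the utilities of all items other than $p_j,\dots,p_J$ are $O(NmB^{j-1})$.

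It remains to compare the outcomes of the form (3.2). In the choice model we include the indicators $\mathbf 1\{L^{(j)}>0\}$ among them, with $\omega_e=0$. Work in one block. An outcome whose form has level $k$ and tilt $\theta_e$ equals
$$\mathbf 1\{k/N+z_1+Y_e>0\},\qquad Y_e=\theta_ez_2+\delta\omega_e\eta_e.$$
Let $k^*$ be the integer nearest to $-Nz_1$. If $k\ne k^*$, then $|k/N+z_1|\ge1/(2N)$, whereas $Y_e=O(N^{-2})$ on $\mathcal E$. Replacing $Y_e$ by zero at all levels $k\neq k^*$ therefore changes no outcome on $\mathcal E$. Make this replacement in both the model and the simulator.

Condition on $z_1$, $z_3$ and the noise in the anchors of $H_\pm$. The modified outcomes are now a fixed function of the vector $(Y_e)$ at level $k^*$. Two sides or anchor pairs of the same level never share an item. Hence, in both experiments, this vector is centered Gaussian with covariance
$$\theta_e\theta_f+\delta^2\omega_e^2\mathbf 1\{e=f\}.$$
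At a level $x\in\{1,\dots,N\}$ every tilt is $0$ or $\sigma_x\alpha$. At the other levels no tilt involves $\sigma$. So this covariance does not depend on $\sigma$, and the modified outcomes have the same law in both experiments. The original laws differ by $O(me^{-N^2/2})$.

Finally, every variable whose sign is taken has density at most one. Running the simulator with polynomially many bits of precision thus adds only $O(m2^{-N^2})$ to the error. □

### B.2 Proof of Lemma 4.2

**Step 1: consequences of the fit.** Let $I_L$ be the outcome of the anchor of $L$. We claim that, under $Q$:

(a) $Q(I_L=I_{L'}=1)=\mathbb P(L>0,L'>0)+O(\delta)$ for all forms $L,L'$, including $L=L'$.

(b) A side carrying $L$ disagrees with $I_L$ with probability $O(\delta)$.

(c) Every diagonal has an outcome of probability $1-O(\delta)$.

These statements hold in the true models. Indeed, (3.2) differs from $\mathbf 1\{L>0\}$ with probability $O(\delta)$, because $L$ has bounded density and is independent of $\eta_e$. The diagonals and the items $p_j$ were treated in Section B.1. In case (i) the statements pass directly to $Q$.

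In case (ii), the joint law of two comparisons $(i,j),(i,k)$ is an affine function of the probabilities that $i$ wins in $\{i,j\}$, $\{i,k\}$ and $\{i,j,k\}$. So $Q$ and $P$ agree to $O(\delta)$ on any two comparisons that share an item. This gives (c). It also gives (a), since all anchors contain $o$.

For (b), let the side $(i,i')$ carry $L^{(j)}$, and consider the comparisons $(i,i')$, $(p_j,i')$, $(p_j,o)$. Consecutive comparisons in this list share an item, and they disagree with probability $O(\delta)$ under $P$. The same then holds under $Q$, which proves (b).

**Step 2: the fitted directions.** From now on, scales, thresholds and directions refer to (2.1) under $Q$. Each true form has mean at most twice its standard deviation in absolute value. By (a) and (b), all anchors and sides therefore have positive scale and threshold in $[-3,3]$. Let $u_L$ be the direction of the anchor of $L$.

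Replacing a threshold $t$ by $\tilde t$ changes $\Phi_2$ by at most $|\Phi(t)-\Phi(\tilde t)|$. In (2.2) we may thus use the thresholds of the true forms, at a cost of $O(\delta)$. Lemma A.1(ii) now gives, for $L\ne H_\pm$,
$$\langle u_{H_+},u_{H_-}\rangle=O(\delta),\qquad\langle u_L,u_{H_\pm}\rangle=\frac1{\sqrt{2(1+\theta_L^2)}}+O(\delta),$$
$$\langle u_{F_+},u_{F_-}\rangle=\frac{1-\beta^2}{1+\beta^2}+O(\delta).$$
For a side $e$ carrying $L$, (b) and the same lemma with $t=t'$ and $\rho=1$ give
$$\|u_e-u_L\|=O(\sqrt\delta)=o(\alpha). \tag{B.1}$$

Let $u_0$ be the unit vector along $u_{H_+}+u_{H_-}$, and put $v_L=u_L-\langle u_L,u_0\rangle u_0$. Then
$$\langle u_L,u_0\rangle=(1+\theta_L^2)^{-1/2}+O(\delta),\qquad\|v_L\|^2=\frac{\theta_L^2}{1+\theta_L^2}+O(\delta),$$
and $\langle v_{F_+},v_{F_-}\rangle=-\beta^2/(1+\beta^2)+O(\delta)$. Since $\delta=\alpha^2/N$, it follows that
$$\|v_{A_k}\|=o(\alpha),\qquad\|v_{X_x}\|=\alpha+o(\alpha),\qquad\|v_{F_+}+v_{F_-}\|=o(\alpha). \tag{B.2}$$
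Also $v_{F_+}\neq0$. Put $\nu=v_{F_+}/\|v_{F_+}\|$.

**Step 3: the fitted scales.** Let $D_1,\dots,D_4$ be the side differences of a square, with scales $s_1,\dots,s_4$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, the variable $D_i-D_j$ is, up to sign, the difference of a diagonal. By (c), its absolute mean is at least $100$ times its standard deviation. Its absolute mean is at most $3(s_i+s_j)$, and its standard deviation is at least $|s_i-s_j|$. Hence
$$100|s_i-s_j|\le3(s_i+s_j).$$
Any two of the four scales thus have ratio at most $(103/97)^2<2$. Divide them by the smallest, so that all lie in $[1,2]$.

Every utility vector satisfies $D_1+D_2=D_3+D_4$. Project the linear part of this identity orthogonally to $u_0$, and use (B.1). This gives
$$\|s_1v_{L_1}+s_2v_{L_2}-s_3v_{L_3}-s_4v_{L_4}\|=o(\alpha). \tag{B.3}$$

**Step 4: the solution.** For the square of the unknown $x$, (B.2) and (B.3) give $\|s_1v_{X_x}-(s_3-s_4)v_{F_+}\|=o(\alpha)$. So $v_{X_x}$ lies within $o(\alpha)$ of the line $\mathbb R\nu$. Its length is $\alpha+o(\alpha)$, and therefore
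$$\|v_{X_x}-\tilde\sigma_x\alpha\nu\|=o(\alpha)\quad\text{for some }\tilde\sigma_x\in\{\pm1\}.$$

For a negation, (B.3) becomes $s_1\tilde\sigma_x+s_2\tilde\sigma_y=o(1)$, so the signs are opposite. For a balance, it becomes
$$s_1\tilde\sigma_{4j+1}+s_2\tilde\sigma_{4j+4}-s_3\tilde\sigma_{4j+2}-s_4\tilde\sigma_{4j+3}=o(1).$$
If three of these four terms had the same sign, the sum would have absolute value at least $3-2=1$. Thus two terms are positive and two are negative, which is the balance constraint. All error terms are uniform over the squares, so $\tilde\sigma$ is a solution.

Finally,
$$\langle u_{X_x},u_{X_1}\rangle=1-\alpha^2+\alpha^2\tilde\sigma_x\tilde\sigma_1+o(\alpha^2).$$
The decoder returns $\tilde\sigma_1\tilde\sigma$, which is also a solution because the constraints are homogeneous. □

### B.3 Proof of Lemma 4.3

Write the fitted utilities as $\widehat\mu+Wz$, and use the notation (2.1). Let $V$ be the span of the directions of the comparisons in $\mathcal C$. At every stage, $\Gamma$ is the Gram matrix of the projections of the $u_e$ onto $V^\perp$.

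The trace of $\Gamma$ is initially at most $q$. Selecting $e$ lowers it by $\sum_f\Gamma_{ef}^2/\Gamma_{ee}\ge\sqrt q$. At termination we therefore have
$$\dim V\le\sqrt q,\qquad\sum_{e,f}|\Gamma_{ef}|^{1/2}\le q^2\Big(q^{-2}\sum_{e,f}\Gamma_{ef}^2\Big)^{1/4}\le q^{15/8}. \tag{B.4}$$
Note that $q=O(KN^2)$.

Decompose $z=y+z'$ with $y\in V$ and $z'\in V^\perp$. Given $y$, the utilities have law $N(\widehat\mu+Wy,\Sigma')$. Let $Q_y$ be the resulting law of the block rankings. Suppose that the lemma fails. Then, for every $y$ and every block $h$, there is an event $\mathcal A_{h,y}$ about the ranking of that block with
$$Q_y(\mathcal A_{h,y})\ge P_\sigma(\mathcal A_{h,y})+\delta.$$

**Step 1: dependence between blocks.** Let $d_{hh'}(y)$ be the total variation distance, under $Q_y$, between the joint law of two distinct blocks and the product of their marginals. Drop the comparisons that are constant given $y$. Lemma A.2, with the correlations between the two blocks set to zero in $R'$, gives
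$$d_{hh'}(y)\le2\sum_{e\in h,\ f\in h'}|\operatorname{Cov}(I_e,I_f\mid y)|.$$
By (A.1), this conditional covariance is zero or has the sign of $\Gamma_{ef}$, whatever the value of $y$.

Put $\rho=\langle u_e,u_f\rangle$. Evaluating the two comparisons with the same $y$ and independent copies of $z'$ changes their latent correlation to $\rho-\Gamma_{ef}$. Hence, by Lemma A.1(i),
$$\mathbb E|\operatorname{Cov}(I_e,I_f\mid y)|=|\Phi_2(t_e,t_f;\rho)-\Phi_2(t_e,t_f;\rho-\Gamma_{ef})|\le\tfrac12|\Gamma_{ef}|^{1/2}.$$
With (B.4), this gives $\mathbb E\sum_{h\ne h'}d_{hh'}(y)\le q^{15/8}$.

Call $y$ *regular* if this sum is at most $1000q^{15/8}$ and all coordinates of $y$, in a fixed orthonormal basis of $V$, lie in $[-q,q)$. By Markov's inequality, $y$ is regular with probability at least $0.999-o(1)$.

**Step 2: a test for each regular point.** Define the event
$$\mathcal T_y=\Big\{\sum_{h=1}^K\big(\mathbf 1_{\mathcal A_{h,y}}-P_\sigma(\mathcal A_{h,y})\big)\ge\delta K/2\Big\}.$$
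Hoeffding's inequality gives $P_\sigma^{\otimes K}(\mathcal T_y)\le e^{-\delta^2K/2}$. Under $Q_y$ the sum has mean at least $\delta K$ and variance at most $K+\sum_{h\ne h'}d_{hh'}(y)$. For regular $y$, Chebyshev's inequality gives
$$Q_y(\mathcal T_y^c)\le\frac{4(K+1000q^{15/8})}{\delta^2K^2}=O\big(N^{30}K^{-1/8}\big)=o(1).$$

**Step 3: few tests suffice.** Partition $[-q,q)^{\dim V}$ into at most $(2q^3)^{\sqrt q}$ cubes of side $q^{-2}$. Choose one regular representative in each cube that contains a regular point. Let $\mathcal T$ be the union of the tests of these representatives. Since $K\ge N^{300}$,
$$P_\sigma^{\otimes K}(\mathcal T)\le\exp\big(\sqrt q\log(2q^3)-\delta^2K/2\big)=o(1).$$

A regular $y$ is within distance $q^{-7/4}$ of its representative $\bar y$. The block rankings at $y+z'$ and $\bar y+z'$ can differ only if $|t_e+\langle u_e,z\rangle|\le q^{-7/4}$ for some nonconstant comparison $e$. This event has unconditional probability at most $q^{-3/4}$. Given $y$, the block rankings at $\bar y+z'$ have law $Q_{\bar y}$. Step 2 therefore yields $Q(\mathcal T)\ge0.999-o(1)$.

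It follows that $\mathrm{TV}(Q,P_\sigma^{\otimes K})\ge0.999-o(1)$, a contradiction. □

### B.4 Proof of Theorem 4.7

Rescale the utilities so that $I\preceq\Sigma\preceq\kappa I$. Then $\sqrt2\le s_e\le\sqrt{2\kappa}$. Put
$$\zeta_0=\zeta^2/M,\qquad\Delta=\frac{\zeta_0}{400\kappa}\,e^{-4\kappa(T+3)^2}.$$
By Hoeffding's inequality, $O(\Delta^{-2}\log m)=(m/\epsilon)^{O(\kappa)}$ rankings make all frequencies accurate to $\Delta$, with probability at least $0.9$. We work on this event.

**Step 1: thresholds and directions.** The normal density is at least $\Delta/\zeta_0$ on $[-T-3,T+3]$. Thus $|\widehat t_e-t_e|\le\zeta_0$ for active $e$, and $\operatorname{sign}(\widehat t_e)t_e\ge T+1$ for inactive $e$.

Let $R_{ef}=\langle u_e,u_f\rangle$ for active $e,f$. The coefficient vectors of two distinct comparisons have squared length $2$ and inner product in $\{0,\pm1\}$. Hence, for $e\neq f$,
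$$1-R_{ef}^2=\min_\lambda\frac{\operatorname{Var}(D_e-\lambda D_f)}{\operatorname{Var}(D_e)}\ge\frac3{4\kappa}.$$
For $|r-R_{ef}|\le1/(8\kappa)$ we therefore have $1-r^2\ge1/(2\kappa)$, and so
$$\phi_2(\widehat t_e,\widehat t_f;r)\ge\frac1{2\pi}e^{-4\kappa(T+3)^2}.$$

At $r=R_{ef}$ the objective in Step 2 of the learner is at most $3\Delta$. The values of $\Phi_2(\widehat t_e,\widehat t_f;\cdot)$ at $\widehat r_{ef}$ and $R_{ef}$ thus differ by at most $6\Delta$. By monotonicity and the choice of $\Delta$, we obtain $|\widehat r_{ef}-R_{ef}|\le\zeta_0/(8\kappa)$. Since $R\succeq0$, the triangle inequality gives $\|\widehat R-R\|_{\max}\le\zeta_0/4$.

Positive semidefinite matrices satisfy $\|\widehat R^{1/2}-R^{1/2}\|_{\rm op}\le\|\widehat R-R\|_{\rm op}^{1/2}$ (Bhatia, 1997, Theorem X.1.1). The right side is at most $\zeta/2$. The columns of $R^{1/2}$ have the same Gram matrix as the active directions. We may therefore represent the true model as $U_i=\mu_i+\langle w_i,z\rangle$ in $\mathbb R^{M+m}$, with these columns as its active directions. Then
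$$\|\widehat u_e-u_e\|+|\widehat t_e-t_e|\le2\zeta\qquad(e\text{ active}). \tag{B.5}$$
This bound has room for a rounding error of $\zeta/2$, so $\widehat u_e$ and $\widehat t_e$ can be taken rational.

**Step 2: the convex program.** The true $(w_i,\mu_i,s_e)$ satisfy (3.4) and $s_e\ge1$ with slack at least $\zeta$. To bound the size of a solution, sort the means. Shrink every gap between consecutive means that exceeds $(T+4)\sqrt{2\kappa}$ to that value, and translate the smallest mean to zero.

No active comparison spans such a gap. The inactive comparisons that span one still have slack at least $\zeta$. The constraints are $O(T)$-Lipschitz. Hence the feasible set contains a ball of radius $\Omega(\zeta/T)$ around a point of norm $\mathrm{poly}(m,\kappa,T)$. The ellipsoid method (Grötschel et al., 1988) finds a rational feasible point within the stated time.

**Step 3: accuracy.** Generate the true and fitted utilities from the same $z$. For active $e$, (3.4) and (B.5) give $\mathbb E|\widehat D_e/\widehat s_e-D_e/s_e|\le5\zeta$. The two outcomes can differ only if this discrepancy is at least $\sqrt\zeta$, or if $|D_e/s_e|\le\sqrt\zeta$. The probability of a disagreement is therefore at most $6\sqrt\zeta=\epsilon/M$.

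For inactive $e$, each model contradicts the sign of $\widehat t_e$ with probability at most $\Phi(-T)$. The outcomes then disagree with probability at most $2\Phi(-T)\le e^{-T^2/2}\le\epsilon/M$. A union bound over the $M$ comparisons shows that the two rankings coincide with probability at least $1-\epsilon$. □
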